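# The Diagonal Barzilai–Borwein Method without Line Search: Cycles on Quadratics and the Order of Its Convergence Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The scalar Barzilai–Borwein (BB) method converges on every strongly convex quadratic without a line search. Park, Dhar, Boyd and Shah proposed a *diagonal* BB metric. Its entries lie between the two BB curvatures, and a weight $\mu>0$ ties it to the previous metric. We show that their rule loses the classical guarantee for every $\mu$, and we determine how much of the guarantee survives. Consider unconstrained quadratics with largest eigenvalue $L$ and sufficiently large condition number $\kappa$, with first stepsize $1/L$ and no line search. The worst-case radius of convergence is then $\Theta(\sqrt{\mu}\,\kappa^{-3/4})$. Within a small multiple of this distance from the solution, the method converges linearly in every dimension. Within a larger multiple, it can enter an exact cycle in dimension ten. We also show that, with a long first step, the method diverges geometrically on an open set of two-dimensional quadratics and distant starting points.

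## 1. Introduction

We study the problem
$$
\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x)=\tfrac12\langle x,Ax\rangle,
$$
where $A$ is symmetric positive definite with extreme eigenvalues $m\le L$ and condition number $\kappa=L/m$. Every strongly convex quadratic has this form up to a translation and an additive constant. Write $g_k=Ax_k$. For $s\ne0$, the reciprocals of the two BB stepsizes are
$$
a(s)=\frac{\langle s,As\rangle}{\|s\|^2},\qquad b(s)=\frac{\|As\|^2}{\langle s,As\rangle},\qquad m\le a(s)\le b(s)\le L .
$$
Algorithm 1 is the method of Park et al. (2019, equations (3) and (6)) on this problem, with the line search removed.

> **Algorithm 1.** Diagonal BB without line search
>
> **given** $\mu>0$, a point $x_0$, and $U_0=u_0I$ with $u_0\in[m,L]$
>
> **for** $k=0,1,\dots$, while $g_k\neq0$:
>
> 1. Set $s_k=-U_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$.
> 2. For each $i$, form the *trial value* $\dfrac{s_{k,i}(As_k)_i+\mu\,(U_k)_{ii}}{s_{k,i}^2+\mu}$.
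> 3. Clip the trial values to $[a(s_k),b(s_k)]$. They form the diagonal matrix $U_{k+1}$.

The convergence theory of Park et al. uses a line search, which they motivate by penalized nonquadratic problems. Their appendix also runs the method on a quadratic without one, and reports that a larger $\mu$ works better. Any *scalar* metric chosen from the interval in step 3 gives global convergence on quadratics. It is therefore natural to ask whether their convergence theorem holds on quadratics without the line search, at least for large $\mu$.

**Summary of contributions.** No fixed $\mu$ suffices. Take $u_0=L$, let $\kappa$ be large, and let the start be within distance $R$ of the solution. The weight needed to guarantee convergence then has exact order $\kappa^{3/2}R^2$. Theorem 1 gives the upper bound, with constants independent of the dimension. Theorem 2, the main construction, gives a matching periodic orbit in $\mathbf R^{10}$. Theorem 3 shows that failure is not confined to exceptional data: for $u_0$ close to $m$, divergence occurs on an open set of planar instances. Section 2 states these results, and the Appendix proves them.

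### 1.1 Related Work

**Scalar stepsizes on quadratics.** Raydan (1993) proved global convergence of the method of Barzilai and Borwein (1988), and Dai and Liao (2002) proved an R-linear rate. Dai, Huang and Liu (2019) treated stepsizes between the two BB values. After the bounds of Li and Sun (2021), Yang and Yuan (2026a) showed that the worst asymptotic factor is $(\kappa-1)/(\kappa+1)$. They also built a Lyapunov function from the two extreme spectral components (Yang and Yuan, 2026b). These arguments use the fact that a scalar step does not mix eigenspaces, which fails for a diagonal metric.

**Counterexamples.** The scalar method can fail under box constraints (Dai and Fletcher, 2005) and on nonquadratic strongly convex functions (Burdakov, Dai and Huang, 2019). Our examples are unconstrained and quadratic. Li, Jiang and Hong (2026) used an attracting cycle of the normalized BB dynamics to exclude superlinear convergence on an open set of quadratics. Theorem 3 also uses an attracting normalized cycle, but along ours the iterates grow.

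**Diagonal metrics.** The closest analysis of the rule itself is by Li and Yuan (2026, Proposition 3.4). They show that a secant of size $\tau$ changes the unclipped metric by only $O(\tau^2)$, and that clipping can prevent recovery of a diagonal Hessian. These results limit the accuracy of the metric. They do not decide whether Algorithm 1 converges.

## 2. Convergence and failure without line search

### 2.1 Background and motivation

Since $As_k-U_ks_k=g_{k+1}$, the trial values are the entries of $U_k+\Delta_k$, where
$$
\Delta_k=\operatorname{Diag}\Big(\frac{s_{k,i}\,g_{k+1,i}}{s_{k,i}^2+\mu}\Big),\qquad \|\Delta_k\|\le\frac{\|s_k\|\,\|g_{k+1}\|}{\mu}. \tag{1}
$$
The algorithm is invariant under $(x,\mu)\mapsto(\tau x,\tau^2\mu)$ for $\tau\neq0$. It is also invariant under a common positive scaling of $A$ and $U_0$.

The following heuristic explains the exponent. Starting at distance $R$, three long steps can raise the error along the large eigenvalues to order $\sqrt\kappa R$. By (1), steps of this size separate the entries of the metric by a relative amount $\kappa R^2/\mu$. Such a metric moves an error of order $\kappa^{3/2}R^3/\mu$ into the small eigenvalues. This restores the initial error when $\mu$ has order $\kappa^{3/2}R^2$.

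### 2.2 The radius of convergence

**Theorem 1.** *There are absolute constants $C_1,C,c>0$ with the following property. In any dimension, let $R=\max(\|x_0\|,\|x_1\|)$ and suppose that $\mu\ge C_1\kappa^{3/2}R^2$. Then Algorithm 1 satisfies*
$$
\|x_k\|\le C\sqrt\kappa\,R\,e^{-ck/\kappa},
$$
*and every $U_k$ has condition number at most $1+\kappa^{-1/2}$.*

If $u_0=L$, then $R=\|x_0\|$.

**Theorem 2.** *There are absolute constants $C_2,\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and every $\mu>0$, there are a quadratic on $\mathbf R^{10}$ with condition number $\kappa$ and a point $x_0$ with*
$$
\kappa^{3/2}\|x_0\|^2\le C_2\,\mu
$$
*for which Algorithm 1 with $u_0=L$ produces a periodic sequence $x_1,x_2,\dots$ of nonzero points. The period is $O(\log\kappa)$, and every $U_k$ has condition number $1+O(\kappa^{-1/2})$.*

Let $R^\star(\kappa,\mu)$ be the supremum of the radii $R$ for which Algorithm 1 with $u_0=L$ converges on all quadratics of condition number $\kappa$, in all dimensions, whenever $\|x_0\|\le R$. The two theorems give the following.

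**Corollary.** *For $\kappa\ge\kappa_0$ and $\mu>0$,*
$$
C_1^{-1/2}\sqrt\mu\,\kappa^{-3/4}\le R^\star(\kappa,\mu)\le C_2^{1/2}\sqrt\mu\,\kappa^{-3/4}.
$$

**Remark.** Some lower bound on $\kappa$ is necessary. We have $\|I-U_k^{-1}A\|\le\|U_k-A\|/m\le\kappa-1$, so $R^\star=\infty$ when $\kappa<2$. The constants produced by our proofs are large, and we have not tried to optimize them.

### 2.3 Divergence on an open set

We do not claim that the cycle in Theorem 2 is attracting. Farther from the solution, however, failure can survive perturbation of all the data.

**Theorem 3.** *Let $n=2$. There are a nonempty open set $\mathcal O$ of pairs $(A,u_0)$ with $m<u_0<L$, a nonempty open cone $\mathcal C\subset\mathbf R^2$, and constants $M,c>0$ and $\lambda>1$ with the following property. If $(A,u_0)\in\mathcal O$, $\mu>0$, $x_0\in\mathcal C$ and $\|x_0\|\ge M\sqrt\mu$, then Algorithm 1 satisfies $\|x_k\|\ge c\lambda^k\|x_0\|$ for all $k$.*

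In the set that we construct, $\kappa$ is large and $u_0$ is close to $m$.

## 3. Conclusion

Confining a diagonal metric to the BB interval does not make it safe on quadratics. The line search cannot be dropped from the convergence theorem of Park et al., whatever the value of $\mu$. For large $\kappa$ and first stepsize $1/L$, a large weight can replace the line search, and the required order is $\kappa^{3/2}R^2$. Under the sufficient condition of Theorem 1, the metric stays within a factor $1+\kappa^{-1/2}$ of a scalar, so it does almost no preconditioning.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
- Barzilai, J. and Borwein, J. M. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 1988.
- Burdakov, O., Dai, Y.-H., and Huang, N. Stabilized Barzilai–Borwein method. arXiv:1907.06409, 2019.
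- Dai, Y.-H. and Fletcher, R. Projected Barzilai–Borwein methods for large-scale box-constrained quadratic programming. *Numer. Math.* 100, 2005.
- Dai, Y.-H., Huang, Y., and Liu, X.-W. A family of spectral gradient methods for optimization. *Comput. Optim. Appl.* 74, 2019.
- Dai, Y.-H. and Liao, L.-Z. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.* 22, 2002.
- Li, D., Jiang, X., and Hong, M. Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
- Li, D. and Sun, R. On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205, 2021.
- Li, X. and Yuan, Y. Error bounds for diagonal metric updates from secant information. arXiv:2612.36227, 2026.
- Park, Y., Dhar, S., Boyd, S., and Shah, M. Variable metric proximal gradient method with diagonal Barzilai–Borwein stepsize. arXiv:1910.07056, 2019.
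- Raydan, M. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.* 13, 1993.
- Yang, S. and Yuan, Y. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026a.
- Yang, S. and Yuan, Y. Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics. arXiv:2609.12084, 2026b.

# Appendix

## A. Proofs and Derivations

Auxiliary notation is local to each subsection. We write $a_H,b_H$ for the quotients $a,b$ formed with a matrix $H$ in place of $A$.

### A.1 Proof of Theorem 1

Scale so that $m=1$. All metric entries then lie in $[1,\kappa]$. Let $u_k$ and $(1+\delta_k)u_k$ be the smallest and largest entries of $U_k$, and put $\hat s_k=-g_k/u_k$. Then
$$
\|s_k\|\le\|\hat s_k\|,\qquad \|s_k-\hat s_k\|\le\delta_k\|s_k\|.
$$
Let $\gamma=11/10$ and $P(t)=1-\frac32t(\gamma-t)$. For $t\ge0$ we have $\frac13(1+t^2)\le P(t)\le\frac32(1+t^2)$. Define
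$$
W(x,u)=\langle x,A^{-1}P(A/u)x\rangle,\qquad V_k=W(x_k,u_k),\qquad \omega_k=\frac{\|x_k\|^2}{u_k}+\frac{\langle x_k,Ax_k\rangle}{u_k^2}.
$$
Since $\langle\hat s_k,A^{-1}\hat s_k\rangle=\langle x_k,Ax_k\rangle/u_k^2$, the bounds on $P$ give
$$
\tfrac23V_k\le\langle x_k,A^{-1}x_k\rangle+\langle\hat s_k,A^{-1}\hat s_k\rangle\le3V_k,\qquad
\frac{2V_k}{3\kappa}\le\omega_k\le5V_k,\qquad \|\hat s_k\|^2\le\kappa\omega_k. \tag{2}
$$
If the algorithm terminates, set $V_k=\omega_k=0$ from then on.

**Lemma 1.** *If $a(g_k)\le\gamma u_{k+1}$, then $W(x_k+\hat s_k,u_{k+1})\le V_k-\omega_k/25$.*

**Proof:** For an eigenvalue $\lambda$, put $t=\lambda/u_k$, $v=\lambda/(\gamma u_{k+1})$ and $M=\max(t,v-t)$. We claim that
$$
v(1-v)\big(M^2-(1-t)^2\big)\le t^2/4 .
$$
If $v\ge1$, then $M\ge|1-t|$ and the left side is nonpositive. If $v<1$, then $M^2\le t^2+(1-t)^2$ and $0\le v(1-v)\le1/4$. This proves the claim.

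Now $P(\gamma v)=1-\frac32\gamma^2v(1-v)$ and $P(t)=(1-t)^2+0.35t+0.5t^2$. As $\frac38\gamma^2<0.46$, the claim gives
$$
P(\gamma v)(1-t)^2+\tfrac32\gamma^2v(1-v)M^2\le P(t)-(t+t^2)/25 .
$$
Multiply by $\lambda^{-1}$ times the squared norm of the $\lambda$-component of $x_k$, and sum over $\lambda$. Since $vM^2$ is a fixed positive multiple of $\lambda^3$, the second term on the left sums to a positive multiple of $\gamma u_{k+1}-a(g_k)\ge0$. Dropping it proves the lemma. ∎

Partition the indices into *runs*, starting a new run at each $j$ for which $U_j$ is a multiple of $I$.

**Lemma 2.** *Let $k$ belong to the run that starts at $j$, and suppose that $\rho=\frac\kappa\mu\sum_{i=j}^k\omega_i\le\frac1{20}$. Then all diagonal entries of $U_j,\dots,U_k$ are within $2\rho u_j$ of $u_j$. In particular, $\delta_k\le5\rho$.*

**Proof:** If $U_{i+1}$ is not scalar, some trial value exceeds $a(s_i)$ and some trial value is below $b(s_i)$. The entries of $U_{i+1}$ therefore lie between the smallest and largest trial values. Put $M=\max_{j\le i\le k}\|U_i-u_jI\|$. By (1) and (2),
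$$
M\le\sum_{i=j}^{k-1}\|\Delta_i\|\le\frac{u_j+M}\mu\sum_{i=j}^{k-1}\|\hat s_i\|\|\hat s_{i+1}\|\le(u_j+M)\rho .
$$
Hence $M\le2\rho u_j$ and $\delta_k\le4\rho/(1-2\rho)\le5\rho$. ∎

**Proof of Theorem 1:** Put $\eta=\kappa^{3/2}V_0/\mu$. By (2), $V_0\le8R^2$, so a large $C_1$ makes $\eta$ as small as we need. Below, $C$ denotes absolute constants. We prove by induction on $K$ that
$$
V_K+\frac1{25}\sum_{k=J}^{K-1}\omega_k\le2V_J\qquad\text{for all }J\le K. \tag{3}
$$
Assume (3) up to $K$. Then $\sum_{k\le K}\omega_k\le50V_0$ by (2). Lemma 2, applied to indices up to $K$, gives
$$
\sum_{\text{runs}}\ \max_{k\in\text{run},\,k\le K}\delta_k\le250\,\eta\,\kappa^{-1/2}. \tag{4}
$$

*One step.* For $k\le K$, use (4) and $a(s_k)\ge1$ to get
$$
\|A^{1/2}\hat s_k\|\le\|A^{1/2}s_k\|+\sqrt\kappa\,\delta_k\|s_k\|\le(1+250\eta)\sqrt{a(s_k)}\,\|\hat s_k\|.
$$
For small $\eta$ this yields $a(g_k)\le\gamma a(s_k)\le\gamma u_{k+1}$, so Lemma 1 applies. The function $\sqrt{W(\cdot,u)}$ is a norm, and $W(x,u)\le3\kappa\|x\|^2/u$ for $u\in[1,\kappa]$. Therefore
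$$
\sqrt{V_{k+1}}\le\sqrt{V_k-\omega_k/25}+E_k,\qquad E_k=\sqrt{3\kappa}\,\delta_k\frac{\|s_k\|}{\sqrt{u_{k+1}}}. \tag{5}
$$

*One run.* Fix $J\le K$. By induction, $V_k\le2V_J$ for $J\le k\le K$. Let $\mathcal I$ be the intersection of a run with $[J,K]$. We claim that
$$
\sum_{k\in\mathcal I}\frac{\|s_k\|}{\sqrt{u_{k+1}}}\le C\sqrt{V_J}. \tag{6}
$$
Cauchy–Schwarz gives $\|\hat s_k\|^2\le a(g_k)\langle\hat s_k,A^{-1}\hat s_k\rangle\le3\gamma u_{k+1}V_k$. This bounds the last term of the sum.

For the other terms we use the Łojasiewicz length argument, as in Absil, Mahony and Andrews (2005). Write $f_k=f(x_k)$. If $k,k+1\in\mathcal I$, Lemma 2 gives $a(s_k)\le u_{k+1}\le\frac32u_k$, so
$$
f_k-f_{k+1}=\langle s_k,U_ks_k\rangle-\tfrac12a(s_k)\|s_k\|^2\ge\tfrac14u_k\|s_k\|^2\ge\tfrac18\|g_k\|\|s_k\|.
$$
Hölder's inequality and (2) give $2f_k\le\|g_k\|^{4/3}(6V_J)^{1/3}$. Thus
$$
\|s_k\|\le CV_J^{1/4}f_k^{-3/4}(f_k-f_{k+1})\le4CV_J^{1/4}\big(f_k^{1/4}-f_{k+1}^{1/4}\big).
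$$
Let $i=\min\mathcal I$. Since $f_i\le3u_i^2V_J$ by (2), these lengths sum to at most $C\sqrt{u_iV_J}$. Also $u_{k+1}\ge\frac23u_i$ by Lemma 2. This proves (6).

*Closing the induction.* By (4) and (6), $\sum_{k=J}^KE_k\le C\eta\sqrt{V_J}$. Squaring (5) and summing gives
$$
V_{K+1}+\frac1{25}\sum_{k=J}^K\omega_k\le(1+C\eta)V_J .
$$
For small $\eta$, this is (3) at $K+1$.

Finally, (2) and (3) give $\sum_{k\ge J}V_k\le75\kappa V_J$. With $T=\lceil600\kappa\rceil$, some $k\in[J,J+T)$ has $V_k\le V_J/8$. Then (3) gives $V_{J+T}\le V_J/4$. Hence
$$
\|x_k\|^2\le3\kappa V_k\le48\,\kappa R^2\,4^{-\lfloor k/T\rfloor}.
$$
The bound on the condition number of $U_k$ follows from (4). ∎

### A.2 Proof of Theorem 2

We first construct a cycle in $\mathbf R^9$. Split this space orthogonally into a *fast* subspace $\mathcal F$ of dimension three and a *slow* subspace $\mathcal S$ of dimension six. Write $v^F,v^S$ for the components of a vector $v$. We take
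$$
A=H\oplus\epsilon^2\Lambda,\qquad \mu=\frac1{\nu\epsilon},
$$
where $\nu$ is a large constant and $\epsilon\to0$.

Three long steps amplify the fast error. It then decays under a nearly constant, slightly nonscalar metric. This metric replenishes the slow error and, at the end, cancels the remaining fast error to leading order. A fixed point argument closes the orbit exactly.

**The fast block.** Let $H$ have eigenvalues $\frac12,\,1+r,\,\frac32$, where $0<r<\frac14$. Its orthonormal eigenvectors $v_1,v_2,v_3$ will be chosen in Lemma 3. Put
$$
h=2v_1+r^{-1/2}v_2+\sqrt2\,v_3,\qquad \bar u=a_H(H^{-1}h),\qquad w_j=(I-H)^j(I-H/\bar u)h .
$$
Then $a_H(h)=1$. Cauchy–Schwarz gives $\bar u<b_H(H^{-1}h)\le a_H(h)=1$, and $\bar u\to1$ as $r\to0$.

Write $w_0=\sum_ic_iv_i$. As $r\to0$, we have $c_1\to1$, $c_3\to-1/\sqrt2$ and $rc_2^2\to0$, while $c_2\ne0$. Define
$$
\bar w=c_1v_1+c_3v_3,\qquad \Gamma=\langle\bar w,H(H-I)\bar w\rangle,\qquad \Gamma'=\langle\bar w,H\bar w\rangle .
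$$
Then $\Gamma\to\frac18$ and $\Gamma'\to\frac54$. Also $4^j\langle w_j,(H-I)w_j\rangle\to-\frac14$, uniformly in $j$. For small $r$ we therefore have $0<3\Gamma<\Gamma'$ and
$$
4^j\langle w_j,(H-I)w_j\rangle\le-\tfrac15,\qquad 4^j\langle w_j,H(H-I)w_j\rangle\ge\Gamma\qquad(j\ge0). \tag{7}
$$
For fixed $r$, the second expression tends to $\Gamma$ as $j\to\infty$, and $4^j\langle w_j,Hw_j\rangle\to\Gamma'$. Along even $j$, $2^jw_j\to\bar w$.

With $\circ$ denoting the entrywise product, define
$$
D_j=-\sum_{i<j}\operatorname{Diag}(w_i\circ w_{i+1}),\qquad D=\lim_{j\to\infty}D_j,\qquad e=\Big(\sum_{j\ge0}D_jw_j\Big)^S .
$$
Define $B:\mathcal S\to\mathcal F$ by $Bp=(Dp)^F$.

**Lemma 3.** *For small $r>0$, the vectors $v_1,v_2,v_3\in\mathbf R^9$ can be chosen so that $p\mapsto(Bp,\langle e,p\rangle)$ maps $\mathcal S$ onto $\mathcal F\times\mathbf R$.*

**Proof:** It suffices to make the seven vectors $v_1,v_2,v_3,Dv_1,Dv_2,Dv_3,\sum_jD_jw_j$ linearly independent. Fix a coordinate, and let $X,Y,Z$ be the entries of $c_1v_1,c_2v_2,c_3v_3$ there. The corresponding entries of $w_j$ and $D_j$ are
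$$
\ell_j=2^{-j}X+(-r)^jY+(-2)^{-j}Z,\qquad q_j=-\sum_{i<j}\ell_i\ell_{i+1}.
$$
Put $q=\lim q_j$ and $E=\sum_jq_j\ell_j$. Up to nonzero constant factors, the entries of the seven vectors are the homogeneous polynomials
$$
X,\quad Y,\quad Z,\quad qX,\quad qY,\quad qZ,\quad E .
$$
Their coefficients are continuous in $r\in[0,\frac14]$. At $r=0$,
$$
q=-\tfrac12Y(X-Z)-\tfrac23(X^2-Z^2),\qquad E-q\sum_{j\ge1}\ell_j=\tfrac23(X^2-Z^2)\sum_{j\ge1}4^{-j}\ell_j .
$$
The last polynomial is nonzero and does not involve $Y$, so it is not a multiple of $q$. Hence the seven polynomials are independent at $r=0$, and therefore for small $r$.

We can thus choose the first seven rows of the matrix $(v_1\ v_2\ v_3)$ so that the $7\times7$ matrix of values of these polynomials is nonsingular. By homogeneity, we may scale these rows to form a matrix $V$ of operator norm one. Then $I-V^TV$ is positive semidefinite of rank at most two. Two more rows therefore suffice to make the columns orthonormal. ∎

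Fix such $r$ and $v_1,v_2,v_3$. In particular, $e\neq0$.

**The slow block.** We treat $\Lambda$ as an unknown.

**Lemma 4.** *There are constants $d\in(0,1)$ and $\beta,\Sigma>0$, a compact neighborhood $\mathcal N$ of $(-e,0)$ in $\mathcal S\times\mathcal F$, and continuous maps $(y,z)\mapsto p\in\mathcal S$ and $(y,z)\mapsto\Lambda$ on $\mathcal N$ with the following properties, where $Q=I-\Lambda/\beta$.*

1. *$\Lambda$ is a symmetric operator on $\mathcal S$ with spectrum $\{d^2,1\}$.*
2. *$b_\Lambda(p)=\beta$, $Qp\ne0$, and $a_\Lambda(Qp)<\beta$.*
3. *$(I+Q^3)p=\Lambda y$ and $Bp=z$.*
4. *$\langle p,\Lambda p\rangle=\Sigma$ whenever $y=-e$.*

**Proof:** In $\mathbf R^2$, put
$$
\Lambda_0=\operatorname{Diag}(d^2,1),\qquad p_0=(d,1),\qquad \beta=b_{\Lambda_0}(p_0)=\frac{1+d^6}{1+d^4}.
$$
Let $Q_0=I-\Lambda_0/\beta$ and $y_0=\Lambda_0^{-1}(I+Q_0^3)p_0$. The vector $Q_0p_0$ is a nonzero multiple of $(1,-d^3)$. As $d\to0$, we have $\beta\to1$, $a_{\Lambda_0}(Q_0p_0)\to0$ and $dy_0\to(2,0)$. So the angle $\phi$ between $p_0$ and $y_0$ tends to $\pi/2$.

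By Lemma 3, the orthogonal projection $e'$ of $e$ onto $\ker B$ is nonzero. Fix $d$ so small that $a_{\Lambda_0}(Q_0p_0)<\beta$ and $|\cos\phi|<\|e'\|/\|e\|$. With $\varrho=\|p_0\|/\|y_0\|$, we solve
$$
Bp=z,\qquad \langle p,y\rangle=\varrho\|y\|^2\cos\phi,\qquad \|p\|=\varrho\|y\|.
$$
Near $(y,z)=(-e,0)$, the first two equations form a linear system of full rank four on the six-dimensional space $\mathcal S$. Its minimum-norm solution is continuous in $(y,z)$. At $(-e,0)$, this solution has norm $\varrho\|e\|^2|\cos\phi|/\|e'\|<\varrho\|e\|$. Adding the appropriate positive multiple of a continuously chosen unit null vector therefore solves the third equation too.

The pair $(p,y)$ has the same angle and ratio of norms as $(p_0,y_0)$. Hence $(p,y)=(\tau Op_0,\tau Oy_0)$, where $\tau=\|y\|/\|y_0\|$ and $O:\mathbf R^2\to\mathcal S$ is a linear isometry depending continuously on $(y,z)$. Set $\Lambda=O\Lambda_0O^T+(I-OO^T)$. All four properties follow, with $\Sigma=\|e\|^2\langle p_0,\Lambda_0p_0\rangle/\|y_0\|^2$. ∎

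**Parameters.** Define $t>0$ by $8t^2\Gamma=\Sigma$. For $(y,z)\in\mathcal N$ and $\theta\in[\frac34,1]$, put
$$
z_*=t\bar w/\nu,\qquad \chi=-\beta^3(I-H/\theta)^{-1}H^{-3}h,\qquad p^+=Q^3p+\Lambda e=-p+\Lambda(y+e).
$$
By compactness, we can fix $\nu$ so large that $(-e,z_*)$ is interior to $\mathcal N$ and, for all these parameters,
$$
a_\Lambda(Qp)+\frac{\beta^4\langle h,H^{-3}h\rangle}{\nu^2\|Qp\|^2}<\beta,\qquad
\nu^2\langle p,\Lambda(\Lambda-\beta I)^2p\rangle>36\|\chi\|^2. \tag{8}
$$
At $y=-e$ we have $p^+=-p$. So we can choose a closed ball $\mathcal K\subset\mathcal N$, centered at $(-e,z_*)$, on which
$$
G:=\langle p^+,\Lambda p^+\rangle/t^2\in[7\Gamma,9\Gamma]. \tag{9}
$$
For a large even integer $N$, define $\epsilon$ by
$$
2^{-N}=t\nu\epsilon^4 .
$$
All asymptotic estimates below refer to $N\to\infty$ and are uniform over $\mathcal K\times[\frac34,1]$. Note that $N\epsilon\to0$.

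**Lemma 5.** *Start Algorithm 1 from $U_0=\theta I$ and $g_0=\nu\epsilon^3p+\epsilon^6\chi$. For large $N$, we have $U_{N+5}=\theta^+I$ with $\theta^+\in[\frac34,1]$, and*
$$
g_{N+5}^S=\nu\epsilon^3\big(p^++o(1)\big),\qquad g_{N+5}^F=\nu^2\epsilon^4\big(z_*+Bp^++o(1)\big).
$$

**Proof:** *The first five steps.* We verify the table below. Its entries for $U_k$ and $g_k^F$ have relative error $O(\epsilon^2)$. Those in the last column have error $O(\epsilon)$.

| $k$ | $U_k$ | $g_k^F$ | $g_k^S/(\nu\epsilon^3)$ |
|---|---|---|---|
| 1 | $\epsilon^2\beta I$ | $-\epsilon^6\beta^3H^{-3}h$ | $p$ |
| 2 | $\epsilon^2\beta I$ | $\epsilon^4\beta^2H^{-2}h$ | $Qp$ |
| 3 | $\epsilon^2\beta I$ | $-\epsilon^2\beta H^{-1}h$ | $Q^2p$ |
| 4 | $\bar uI$ | $h$ | $Q^3p$ |
| 5 | $I$ | $w_0$ | $Q^3p$ |

Each gradient follows from $g_{k+1}=g_k+As_k$. The metrics and steps are as follows.

1. We have $b(s_0)=\epsilon^2(\beta+O(\epsilon^2))$, while the trial values are $\theta+O(\epsilon^7)$. So $U_1=u_1I$ exactly, with $u_1=b(g_0)$.

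2. Here $\Delta_1=O(\epsilon^5)$ and $b(s_1)=\epsilon^2(\beta+O(\epsilon^2))$. Clipping is 1-Lipschitz and fixes $b(s_1)$. Hence $U_2=u_2(I+O(\epsilon^3))$ for a scalar $u_2=\epsilon^2(\beta+O(\epsilon^2))$. Thus $s_2=-(g_2+O(\epsilon^6))/u_2$.

3. It follows that $a(s_2)/\epsilon^2$ tends to the left side of the first inequality in (8), while $b(s_2)$ stays bounded away from zero. Since $\Delta_2=O(\epsilon^4)$, no entry is clipped and $U_3=\epsilon^2(\beta I+O(\epsilon^2))$. Thus $s_3=-(g_3+O(\epsilon^4))/(\epsilon^2\beta)$.

4. Now $s_3^F=H^{-1}h+O(\epsilon^2)$ and $s_3^S=O(\epsilon)$, so $a(s_3)=\bar u+O(\epsilon^2)$. All trial values are $O(\epsilon)$, so $U_4=a(s_3)I$.

5. We have $a(s_4)=1+O(\epsilon^2)$, and all trial values are $\bar u+O(\epsilon)$. Since $\bar u<1$, we get $U_5=a(s_4)I$.

*The next $N$ steps.* For the rest of this proof, shift indices by five, so that $j=0$ is the last row of the table. We first analyze the recursion without clipping, $U_{j+1}=U_j+\Delta_j$, and check the clipping afterward. Put $\sigma_j=U_j^{-1}g_j=-s_j$. We claim that, for $0\le j\le N$,
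$$
\begin{aligned}
\sigma_j^F&=w_j+O(N\epsilon2^{-j}),\\
U_j&=I+\nu\epsilon D_j+O(N\epsilon^2),\\
g_j^S&=\nu\epsilon^3\Big(Q^3p+\Lambda\sum_{i<j}(D_iw_i)^S+O(N\epsilon)\Big).
\end{aligned}\tag{10}
$$
This holds at $j=0$. Let $j<N$, and suppose that a constant $C_0$ satisfies
$$
\|\sigma_i^F\|\le C_02^{-i},\qquad\|U_i-I\|\le C_0\epsilon,\qquad\|g_i^S\|\le C_0\epsilon^3\qquad(i\le j). \tag{11}
$$
The identity
$$
\sigma_i^S=g_i^S-\big((U_i-I)\sigma_i\big)^S \tag{12}
$$
gives $\sigma_i^S=O(\epsilon^3+\epsilon2^{-i})$. Since $\epsilon^4=O(2^{-i})$, we obtain
$$
A\sigma_i=O(2^{-i}),\qquad\Delta_i=O\big(\epsilon(4^{-i}+\epsilon^6)\big),\qquad \Delta_i\sigma_i=O(\epsilon2^{-i}).
$$
The exact recursion $\sigma_{i+1}=\sigma_i-U_{i+1}^{-1}(A+\Delta_i)\sigma_i$ then yields
$$
\sigma_{i+1}^F=(I-H)\sigma_i^F+O(\epsilon2^{-i}).
$$
As $\|I-H\|=\frac12$, the first line of (10) holds up to $j+1$.

Consequently, for $i\le j$, the vectors $\sigma_i$ and $g_{i+1}=(U_i-A)\sigma_i$ differ from $w_i$ and $w_{i+1}$ by $O(N\epsilon2^{-i}+\epsilon^3)$. Each denominator in (1) is $(1+O(\epsilon))/(\nu\epsilon)$. Summing (1) gives the second line of (10) up to $j+1$.

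Now (12) improves to
$$
\sigma_i^S=-\nu\epsilon(D_iw_i)^S+O(N\epsilon^22^{-i}+\epsilon^3).
$$
Summing $g_{i+1}^S-g_i^S=-\epsilon^2\Lambda\sigma_i^S$ gives the third line up to $j+1$.

The leading terms in (10) do not depend on $C_0$, and $N\epsilon\to0$. Choosing first $C_0$ and then $N$ large, we recover (11) at $j+1$. This proves (10) by induction. Together with (12), it gives
$$
\epsilon\,\sigma_j^S=2^{-N}p^+/t+o(2^{-j}),\qquad\text{uniformly for }0\le j\le N. \tag{13}
$$

*Checking the clipping.* By (7) and (10),
$$
\langle\sigma_j,(A-I)\sigma_j\rangle\le-\tfrac16\,4^{-j}-\tfrac12\|\sigma_j^S\|^2 .
$$
Hence $a(\sigma_j)\le1-c$ for a constant $c>0$. By (10) and (13),
$$
b(\sigma_j)-1=\frac{4^j\langle w_j,H(H-I)w_j\rangle-4^{j-N}G+o(1)}{4^j\langle w_j,Hw_j\rangle+4^{j-N}G+o(1)} .
$$
For $j\le N-2$, the numerator is at least $\frac7{16}\Gamma+o(1)$ by (7) and (9), and the denominator is bounded. All trial values are $1+O(\epsilon)$, so $U_1,\dots,U_{N-1}$ are not clipped. Thus $g_0,\dots,g_N$ are the gradients of the actual algorithm.

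For $j=N-1$,
$$
\theta^+:=b(\sigma_{N-1})=\frac{\Gamma+\Gamma'}{G/4+\Gamma'}+o(1).
$$
By (9) and $\Gamma'>3\Gamma$, this lies in a fixed compact subinterval of $(\frac34,1)$. All trial values are therefore clipped, and the actual metric at step $N$ is $\theta^+I$.

The formula for $g_N^S$ follows from (10). For $g_N^F$, use the unclipped quantities $U_N=I+\nu\epsilon(D+o(1))$ and $\sigma_N=\nu\epsilon^3(p^++o(1))$. Since $N$ is even,
$$
g_N^F=\sigma_N^F+\big((U_N-I)\sigma_N\big)^F=t\nu\epsilon^4\bar w+\nu^2\epsilon^4Bp^++o(\epsilon^4).
$$
This is the stated formula. ∎

**Proof of Theorem 2:** *Closing the orbit.* Return to the original indices, and define
$$
\rho_1=\frac{\Lambda^{-1}(g_{N+5}+g_0)^S}{\nu\epsilon^3},\qquad \rho_2=\frac{(g_{N+5}+g_0)^F}{\nu^2\epsilon^4}-B\Lambda\rho_1 .
$$
By Lemmas 4 and 5, $\rho_1=y+e+o(1)$ and $\rho_2=z_*-z+o(1)$. Consider the map
$$
(y,z,\theta)\longmapsto(y-\rho_1,\ z+\rho_2,\ \theta^+).
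$$
It is continuous, because $\mu>0$ and no step vanishes. For large $N$, it sends $\mathcal K\times[\frac34,1]$ into itself. Brouwer's theorem gives a fixed point, at which
$$
x_{N+5}=-x_0,\qquad U_{N+5}=U_0 .
$$
Algorithm 1 commutes with $x\mapsto-x$, so this nonzero orbit repeats after $2(N+5)$ steps.

*Entering the orbit with stepsize $1/L$.* Let $L\in[2,4]$. Put
$$
\hat g=(I-A/L)^{-1}g_1=(I-A/L)^{-1}(I-A/\theta)g_0,\qquad \Phi(g)=\langle g,A(A-u_1I)g\rangle .
$$
Since $u_1=b(g_0)$, we have $\Phi(g_0)=0$. The map $g_0\mapsto\hat g$ has norm at most $4$ on $\mathcal F$. On $\mathcal S$ it equals $I-\epsilon^2(\theta^{-1}-L^{-1})\Lambda+O(\epsilon^4)$. Therefore $\Phi(\hat g)=\Phi(\hat g)-\Phi(g_0)$ is $O(\epsilon^{12})$, and
$$
\epsilon^{-12}\Phi(\hat g)\le-2\nu^2(\theta^{-1}-L^{-1})\langle p,\Lambda^2(\Lambda-\beta I)p\rangle+36\|\chi\|^2+o(1).
$$
Because $b_\Lambda(p)=\beta$, the inner product equals $\langle p,\Lambda(\Lambda-\beta I)^2p\rangle$. Also $\theta^{-1}-L^{-1}\ge\frac12$. So (8) gives $\Phi(\hat g)<0$. Choose $\zeta=O(\epsilon^6)$ with $L(L-u_1)\zeta^2=-\Phi(\hat g)$.

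Now use the matrix $A\oplus(L)$ on $\mathbf R^{10}$, with initial gradient $(\hat g,\zeta)$ and initial metric $LI$. The first step produces the gradient $(g_1,0)$. By the choice of $\zeta$, the upper clipping bound is exactly $u_1$. All trial values are $L+o(1)$, so the next metric is $u_1I$.

From then on, the tenth coordinate is zero and does not affect the clipping bounds. The first nine coordinates follow the cycle. The tenth entry of $\Delta_k$ is zero for $k\ge1$, so the metric estimates in Lemma 5 also hold for that coordinate. Every metric therefore has condition number $1+O(\epsilon)$.

*The constants.* The condition number of the problem is $\kappa=L/(d^2\epsilon^2)$. Increasing $N$ by two halves $\epsilon^2$, so the choices $L\in[2,4]$ cover all large $\kappa$, with $N=O(\log\kappa)$. The initial point has norm $O(\epsilon)$. Hence
$$
\kappa^{3/2}\|x_0\|^2=O(\epsilon^{-1})=O(\mu).
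$$
The scaling $(x,\mu)\mapsto(\tau x,\tau^2\mu)$ gives every $\mu>0$. ∎

### A.3 Proof of Theorem 3

Write $[p,q]=p(1,-1)+q(1,1)$, and define $A$ by $A[p,q]=[\epsilon p,q]$, where $0<\epsilon<1$. We first study the rule with $\mu=0$. It is defined whenever both coordinates of the step are nonzero.

Let $\psi(x)=\epsilon+(1-\epsilon)/(1+x)$. After a step parallel to $[\zeta,1]$, the two trial values are $\psi(\zeta)$ and $\psi(-\zeta)$. The clipping bounds are $a=\psi(\zeta^2)$ and $b=\psi(\epsilon\zeta^2)$. The function $\psi$ decreases on $(-1,\infty)$ and is less than $\epsilon$ on $(-\infty,-1)$. So the next metric is
$$
U=\begin{cases}\operatorname{Diag}(a,b),&0<\zeta<1,\\ \operatorname{Diag}(a,\psi(-\zeta)),&-1/\epsilon<\zeta<-1,\end{cases} \tag{14}
$$
and all comparisons that determine it are strict. If $U^{-1}=\operatorname{Diag}(h+d,h-d)$ and $g=[p,q]$, the next step is
$$
s=-[hp+dq,\ hq+dp]. \tag{15}
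$$

**Lemma 6.** *There are $0<\epsilon<\omega_*<1$ and an integer $T$ with the following properties. Run $T$ steps with $\mu=0$ from $U=\epsilon I$ and $g=[1,-\omega]$, and write the final gradient as $p^+[1,-\omega^+]$. At $\omega=\omega_*$, the first $T-1$ steps fall under (14), the last step is parallel to $[1,0]$, and*
$$
\omega^+=\omega_*,\qquad |p^+|>3,\qquad |\partial\omega^+/\partial\omega|<1 .
$$

**Proof:** *Parameters.* Define reference sequences by $\bar\zeta_0=\bar q_0=\bar P_0=1$ and
$$
\bar\zeta_{k+1}=\frac{\bar\zeta_k^2}{2+\bar\zeta_k^2},\qquad \bar q_{k+1}=-\tfrac12\bar\zeta_k^2\bar q_k,\qquad \bar P_{k+1}=\bar P_k+\bar q_{k+1}.
$$
Then $\bar\zeta_k\le3^{-2^{k-1}}$ for $k\ge1$, and $\frac12\le\bar P_k\le1$. Each step multiplies $|\bar q_k|/\bar\zeta_k^2$ by $(2+\bar\zeta_k^2)^2/2\le5$, so $|\bar q_k|\le5^k\bar\zeta_k^2$.

For a large even $N$ and $t\in[0.9,1.1]$, put
$$
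\rho=\bar\zeta_N^{2/3},\qquad \epsilon=t\rho\,\bar q_N/\bar P_N=O(5^N\rho^4).
$$
Note that $C^N\rho\to0$ for every constant $C$.

Let $\omega$ range over the complex disc $|\omega-\rho^2/2|\le\rho^2/4$. On this disc, $|\omega|+|\epsilon/\omega|=O(\rho)$. The number $\tau=\omega+\epsilon/\omega$ has positive real part, so it is nonzero. For nonreal $\omega$ we use the same rational formulas as for real $\omega$. The estimates below are uniform in $t$ and $\omega$, and they show that no denominator vanishes.

*The first two steps.* The first step is parallel to $[-1/\omega,1]$ and produces the gradient $[0,\omega(1-\epsilon)/\epsilon]$. By the second case of (14), the next metric is
$$
\operatorname{Diag}\Big(\frac{\omega\tau}{1+\omega^2},\ \frac{\omega+\epsilon}{1+\omega}\Big).
$$
The ratio of its first entry to its second is $O(\rho)$. By (15), the second step is parallel to $[\zeta_0,1]$ and produces the gradient $-(2\epsilon\tau)^{-1}[\epsilon P_0,q_0]$, where each of $\zeta_0,P_0,q_0$ is $1+O(\rho)$. For real $\omega$, we have $0<\zeta_0<1$.

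*The next $N$ steps.* Keep the factor $-(2\epsilon\tau)^{-1}$ outside the gradient, and use the first case of (14). There both $h-1$ and $d$ equal $\frac12\zeta_k^2(1+O(\epsilon))$. Equation (15) gives
$$
\zeta_{k+1}=\frac{dq_k+h\epsilon P_k}{hq_k+d\epsilon P_k},\qquad q_{k+1}=(1-h)q_k-d\epsilon P_k,\qquad P_{k+1}=(1-h\epsilon)P_k-dq_k. \tag{16}
$$
At $\epsilon=0$, this is the reference recursion. For $k<N$,
$$
\frac{\epsilon}{\bar\zeta_k^2|\bar q_k|}=\frac\epsilon{2|\bar q_{k+1}|}\le\frac{\epsilon}{2\bar q_N}=O(\rho).
$$
Let $e_k$ be the largest relative error of $\zeta_k,q_k,P_k$ against their reference values. While $e_k$ is small, (16) and the last bound give $e_{k+1}\le C(e_k+\rho)$ for an absolute constant $C$. Since $e_0=O(\rho)$, we get $\max_{k\le N}e_k=o(1)$.

*The last two steps.* We now have $\zeta_N^2\sim\rho^3$ and $\epsilon P_N/q_N\sim t\rho$. By (16),
$$
\zeta_{N+1}\sim t\rho,\qquad P_{N+1}\sim\bar P_N,\qquad \frac{q_{N+1}}{\epsilon P_{N+1}}\sim-\frac{\rho^2}{2t}.
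$$
For real $\omega$, all of $\zeta_0,\dots,\zeta_{N+1}$ lie in $(0,1)$. This justifies the use of (14).

In the final step, both $h-1$ and $d$ are asymptotic to $t^2\rho^2/2$. By (15) and (16), this step is parallel to $[1,z^+]$, where
$$
z^+=\frac{\rho^2}2\Big(t^2-\frac1t+o(1)\Big),\qquad \omega^+=\frac{\rho^2}2\big(t^2+o(1)\big),\qquad p^+\sim-\frac{\bar P_N}{2\tau}.
$$
In total we have taken $T=N+4$ steps.

By Cauchy's estimate, $\partial\omega^+/\partial\omega=o(1)$ on the interval $[3\rho^2/8,5\rho^2/8]$. The map $\omega\mapsto\omega^+$ sends this interval into itself. It therefore has a unique fixed point there, which is continuous in $t$. At that fixed point, $z^+$ is negative for $t=0.9$ and positive for $t=1.1$, so it vanishes for some $t$. Finally, $|p^+|\to\infty$ as $N\to\infty$. ∎

**Proof of Theorem 3:** Fix the data of Lemma 6. Let $\mathcal R(U,\omega)=(U^+,\omega^+)$ describe $T$ steps with $\mu=0$ from the diagonal metric $U$ and the gradient $[1,-\omega]$. As above, write the direction of the last step as $[1,z^+]$.

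The comparisons in (14) are strict, so $z^+$ and $\omega^+$ are smooth near $(\epsilon I,\omega_*)$. Both clipping bounds after the last step equal $\epsilon+O((z^+)^2)$. Hence
$$
U^+=\epsilon I+O\big((z^+)^2\big).
$$
Thus $(\epsilon I,\omega_*)$ is a fixed point at which $\mathcal R$ is differentiable. The eigenvalues of the derivative are $0$, $0$ and $\partial\omega^+/\partial\omega$. In a suitable norm, a small closed ball $\mathcal B$ around this point is mapped into its own interior. We choose $\mathcal B$ so small that, throughout it, $|p^+|>3$ and all $T$ steps have both coordinates nonzero.

Starting from the gradient $p[1,-\omega]$ with weight $\mu$ is equivalent, by scaling, to starting from $[1,-\omega]$ with weight $\mu/p^2$. Since no coordinate of a step vanishes, the $T$ steps are jointly continuous in the matrix, the state and this weight, including at weight zero. By compactness, there is $\delta>0$ with the following property. For every matrix within $\delta$ of $A$ and every $\mu/p^2\le\delta$, the $T$ steps map $\mathcal B$ into itself and at least double $|p|$.

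Doubling $|p|$ preserves the condition $\mu/p^2\le\delta$, so the argument repeats indefinitely. This gives geometric growth of $\|x_{jT}\|$. The bound $\|x_{k+1}\|\le(1+\kappa)\|x_k\|$ extends the growth to all $k$.

It remains to choose the initial data. Pick $u_0\in(\epsilon,1)$ such that $(u_0I,\omega_*)$ is interior to $\mathcal B$. Let $\mathcal O$ be a small neighborhood of $(A,u_0)$, let $\mathcal C$ be a narrow open cone around $A^{-1}[1,-\omega_*]$, and take $M$ large. ∎
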